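# A short proof of Tamir's theorem on convex separable quadratic cost flows in two-terminal series-parallel networks

Claude

*Autonomous unpublished manuscript*

We give a short proof that the minimum convex separable quadratic cost of a flow in a two-terminal series-parallel network with $n$ nodes, $m$ arcs and finite capacities has at most $2m$ breakpoints as a function of the flow value, and that this function can be computed with $O(mn+m\log m)$ arithmetic operations. Optimal rational flows follow, and so do optimal integer flows if the floor operation is allowed.

*Key words*: Parametric flows, quadratic costs, series-parallel graphs, strongly polynomial algorithms.

## 1. Introduction

This note concerns a theorem that Tamir [13] proved in order to solve a location problem on trees. The theorem says that on a series-parallel network the optimal quadratic cost has few breakpoints and can be found quickly. The difficult part of its proof is the parallel composition of two networks. We show that series and parallel compositions can be treated by one elementary step: pad two sorted tables until they share a column, and add the other two columns.

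A *two-terminal series-parallel graph* is either a single arc, directed from source to sink, or a composition of two such graphs $G_1$ and $G_2$. The *series* composition glues the sink of $G_1$ to the source of $G_2$. The *parallel* composition glues source to source and sink to sink. The construction is recorded in a binary *decomposition tree*, whose leaves are the arcs. Such a tree can be found in linear time [15].

Let $G=(V,E)$ be such a graph, with $n$ nodes and $m$ arcs. Each arc $e$ carries rational numbers $u_e\ge0$, $d_e\ge0$ and $c_e$. A *flow of value* $q$ is a vector $x$ with $0\le x_e\le u_e$ that sends $q$ units from the source to the sink and is conserved at all other nodes. Put

$$
C(x)=\sum_{e\in E}(d_ex_e^2+c_ex_e),\qquad f(q)=\min\{C(x): x\text{ is a flow of value }q\}. \tag{1.1}
$$

A flow in a series composition is a pair of flows of equal value. A flow in a parallel composition is an arbitrary pair of flows. By induction, the domain of $f$ is an interval $[0,U]$, we have $f(0)=0$, and $f$ is obtained from the cost functions $f_1,f_2$ of the two parts by

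$$
\text{series:}\qquad f(q)=f_1(q)+f_2(q),\qquad U=\min\{U_1,U_2\}, \tag{1.2}
$$

$$
\text{parallel:}\qquad f(q)=\min_{s+t=q}\{f_1(s)+f_2(t)\},\qquad U=U_1+U_2. \tag{1.3}
$$

We keep two conventions of [13]. The *breakpoints* of a piecewise quadratic function are the endpoints of its domain and the points where the quadratic changes. Running time counts comparisons and arithmetic operations at unit cost.

Tamir's theorem [13, Corollary 3.4] states that $f$ is convex and piecewise quadratic, has at most $2m$ breakpoints, and can be computed in $O(mn+m\log m)$ time. It extends the linear case, settled in [1]. The proof in [13] evaluates (1.3) by an incremental algorithm with five branches, whose validity is taken from the theory of resource allocation. It then follows each branch to map the breakpoints and derivative jumps of $f$ injectively to those of $f_1$ and $f_2$.

The picture behind our proof is classical. The current-voltage curves of two resistors add along one axis in series and along the other in parallel. See [3, 12] for piecewise linear circuits and [11] for the connection with convex flows. Our tables are essentially the representation of Gardiner and Lucet [6], who compute with a convex piecewise quadratic function by storing points of its subdifferential graph.

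What we add is a way of counting. We count the rows of a table rather than the corners of a curve, and we deliberately keep redundant rows. The count then rests on the fact that two sorted lists of the same multiset are equal. Ties, linear pieces and derivative jumps need no separate treatment. We also need no conjugate duality, subdifferential sum rule or existence theorem for multipliers, since optimality is verified by adding two inequalities.

A different route to breakpoint bounds is to show that optimal arc flows can be chosen nondecreasing in $q$. See [4, Proposition 3.10] for uncapacitated series-parallel networks, and [9] for related parametric algorithms. For a single value of $q$, Végh [16] solved the rational problem on arbitrary graphs in $O(m^4\log m)$ time, and [5] treats more general linear constraints. We use none of these results.

Section 2 converts a rational optimum into an integer optimum in $O(m^3)$ time, using the floor operation. Section 3, which does not depend on Section 2, proves Tamir's theorem. Section 4 shows that storing the tables in balanced trees lowers the time for computing $f$ to $O(m\log m)$.

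## 2. Passing from a rational optimum to an integer optimum

In [13] this passage combines a proximity theorem, a maximum flow computation and an algorithm for integer minimum cost flows. We only need proximity and the recursion (1.2)–(1.3). The proximity argument is the standard one of [7, 8] (see also [5, Lemma 3.2]), applied to subgraphs instead of single arcs.

Let $q$ be an integer and let $x$ attain $f(q)$. For a graph $H$ in the decomposition tree and a vector $y\in\mathbb R^E$, let $y(H)$ be the sum of $y_e$ over the arcs of $H$ that leave the source of $H$. If $y$ is a flow, this is the amount passing through $H$.

**Proposition 2.1.** *If there is an integer flow of value $q$, then some cheapest one, $z$, satisfies $|z(H)-x(H)|<m$ for every $H$ in the decomposition tree.*

**Proof.** Among the cheapest integer flows of value $q$, choose $z$ to minimize $\sum_e|z_e-x_e|$. Write the circulation $z-x$ as a sum of at most $m$ terms $\lambda_j\gamma_j$, where $\lambda_j>0$ and $\gamma_j\in\{0,\pm1\}^E$ is a simple cycle whose nonzero entries agree in sign with $z-x$. (Reverse the arcs where $z-x$ is negative, and repeatedly subtract the largest possible multiple of a directed cycle. Each subtraction removes an arc from the support.)

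Suppose that some $\lambda_j\ge1$. In every coordinate, $x+\gamma_j$ and $z-\gamma_j$ lie between $x$ and $z$, and their sum is $x+z$. Hence both are flows of value $q$, and convexity of the arc costs gives

$$
C(x+\gamma_j)+C(z-\gamma_j)\le C(x)+C(z).
$$

Since $x$ is optimal, $C(z-\gamma_j)\le C(z)$. But $z-\gamma_j$ is integer and closer to $x$, a contradiction.

Thus all $\lambda_j<1$. A simple cycle enters and leaves the source of $H$ at most once, so $|\gamma_j(H)|\le1$, and the bound follows. □

Now restrict the amount through each $H$ to the $2m+1$ integers within distance $m$ of $\lfloor x(H)\rfloor$. By Proposition 2.1, this preserves the integer optimum. Evaluate (1.2) and (1.3) from the leaves to the root on these integers only, assigning cost $\infty$ to all other amounts and to arc flows outside $[0,u_e]$. Each of the $m-1$ compositions takes $O(m^2)$ time. Tracing back the minimizers from $q$ yields an optimal integer flow, or shows that none exists, in $O(m^3)$ time.

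## 3. Computing the parametric cost function by aligning tables

Let $g$ be a real function on $[0,U]$. We call $(q,p)$ a *supporting pair* of $g$, with *flow* $q\in[0,U]$ and *price* $p$, if

$$
g(t)\ge g(q)+p(t-q)\qquad\text{for all }t\in[0,U]. \tag{3.1}
$$

A *table* for $g$ is a list of rows $(q_1,p_1),\dots,(q_k,p_k)$, with

$$
0=q_1\le\dots\le q_k=U,\qquad p_1\le\dots\le p_k,
$$

such that every point of the polygonal line through the rows is a supporting pair of $g$. Rows may be repeated or collinear. For example, the cost of a single arc $e$ has the two-row table

$$
(0,\;c_e),\quad(u_e,\;c_e+2d_eu_e).
$$

**Proposition 3.1.** *If $g$ has a table with $k$ rows, then $g$ is convex and piecewise quadratic, and its breakpoints are among $q_1,\dots,q_k$. Given $g(0)$, its breakpoints and quadratic pieces can be listed in $O(k)$ time.*

**Proof.** The function has a supporting line at every point, so it is convex. Suppose $q_i<q_{i+1}$, and let $\ell$ be the affine function with $\ell(q_i)=p_i$ and $\ell(q_{i+1})=p_{i+1}$. For $q_i\le s<t\le q_{i+1}$, (3.1) gives

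$$
\ell(s)\le\frac{g(t)-g(s)}{t-s}\le\ell(t).
$$

Thus $g'=\ell$ on $[q_i,q_{i+1}]$, with one-sided derivatives at the ends. Integrate from left to right, and unite adjacent intervals that carry the same quadratic. □

A table remains a table if a point of one of its segments is inserted between the ends of that segment. By (3.1), we may also put $(0,p)$ at the top if $p\le p_1$, or $(U,p)$ at the bottom if $p\ge p_k$. Therefore *we can always add one row with any prescribed price, or with any prescribed flow in $[0,U]$*, even if such a row is already present.

Let $A$ and $B$ be tables for functions $g_1$ on $[0,U_1]$ and $g_2$ on $[0,U_2]$. Let $g$, on $[0,U]$, be their composition according to (1.2) or (1.3).

**Algorithm 1.**

*Parallel composition.* For each original row of either table, add one row with the same price to the other table. Output the common price column and the sum of the two flow columns.

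*Series composition.* For each original row of either table with flow at most $U$, add one row with the same flow to the other table. Then delete all rows with flow greater than $U$. Output the common flow column and the sum of the two price columns.

**Theorem 3.2.** *If $A$ and $B$ have $k_1$ and $k_2$ rows, then Algorithm 1 outputs a table for $g$ with at most $k_1+k_2$ rows, in $O(k_1+k_2)$ time.*

**Proof.** The two columns that the algorithm calls common are nondecreasing arrangements of the same multiset of at most $k_1+k_2$ numbers, so they are indeed equal. Both output columns are nondecreasing, and the flow column runs from $0$ to $U$. The numbers to be inserted arrive in sorted order, so one pass through each table suffices, with at most one linear interpolation per new row.

Take a point on the $i$th segment of the output, and the two points that divide the $i$th segments of the padded tables in the same ratio. These two points are supporting pairs of $g_1$ and $g_2$.

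In the series case they have the form $(q,\alpha)$ and $(q,\beta)$, and the output point is $(q,\alpha+\beta)$. Adding their inequalities (3.1) shows that it is a supporting pair of $g$.

In the parallel case they have the form $(a,p)$ and $(b,p)$, and the output point is $(q,p)$ with $q=a+b$. Adding their inequalities gives

$$
g_1(t_1)+g_2(t_2)\ge g_1(a)+g_2(b)+p(t_1+t_2-q)
$$

for all $t_1\in[0,U_1]$ and $t_2\in[0,U_2]$. Minimizing over $t_1+t_2=q$ shows that

$$
g(q)=g_1(a)+g_2(b). \tag{3.2}
$$

Minimizing over $t_1+t_2=t$ then gives (3.1). □

Start with the two-row tables of the arcs and apply Algorithm 1 along the decomposition tree. A subgraph with $r$ arcs receives a table with at most $2r$ rows. In particular, $f$ has a table with at most $2m$ rows, and every composition takes $O(m)$ time.

To bound the total time, we choose the order of the parallel compositions, much as in [13]. A maximal connected group of parallel compositions in the tree joins several pieces, each a single arc or a series composition, and the pieces may be joined in any order. Join the single arcs first, pairwise in rounds. For $r$ arcs this takes $O(r\log r)$ time, hence $O(m\log m)$ over all groups. Then attach the other pieces one at a time. There are exactly $n-2$ series compositions, since each creates one nonterminal node, and so there are at most $n-2$ attachments. These remaining compositions take $O(mn)$ time in all.

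To find an optimal flow of value $q$, descend the tree. At a series composition, pass $q$ to both parts. At a parallel composition, find a point with flow $q$ on the polygonal line of the output, and pass down the corresponding amounts $a$ and $b$ from the padded tables. The resulting flow is optimal by (1.2) and (3.2), and the descent costs no more than building the tables.

Together with Proposition 3.1 and Section 2, this proves the following.

**Corollary 3.3 (Tamir's theorem).** *Let $G$ be a two-terminal series-parallel graph with $n$ nodes, $m$ arcs, finite capacities and convex separable quadratic costs.*

(a) *The function $f$ in (1.1) is convex and piecewise quadratic, with at most $2m$ breakpoints. All its breakpoints and pieces can be computed in $O(mn+m\log m)$ time. Any value $f(q)$ is then available by binary search in $O(\log m)$ time.*

(b) *For each rational $q\in[0,U]$, an optimal rational flow can be computed in $O(mn+m\log m)$ time.*

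(c) *If an integer flow of value $q$ exists and the floor operation is allowed, a cheapest one can be computed in $O(m^3)$ time.* □

The inequality on which the original proof rests [13, Theorem 3.3] was not needed above, but it also follows. Let $\mathrm{CMPLX}(g)$ be the number of breakpoints of $g$ plus the number of interior points where $g'$ jumps.

**Corollary 3.4.** *Let $g_1$ and $g_2$ be continuous convex functions with finitely many quadratic pieces, each defined on an interval $[0,U_i]$ or on $[0,\infty)$. Their parallel composition $g$ satisfies*

$$
\mathrm{CMPLX}(g)\le\mathrm{CMPLX}(g_1)+\mathrm{CMPLX}(g_2).
$$

**Proof.** On a bounded domain, CMPLX is the least number of rows in a table. Indeed, by the proof of Proposition 3.1, every table has a row at each breakpoint and two rows at each jump. Conversely, the breakpoints, paired with their distinct one-sided derivatives, form a table of exactly this size. (On the domain $\{0\}$, use any single row.) So Theorem 3.2 settles the bounded case.

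If $j\ge1$ of the two domains are unbounded, cut them at a number $M$ beyond all breakpoints of $g_1$ and $g_2$. This leaves $g$ unchanged on $[0,M]$, and each cut adds one last row, with flow $M$. The last $j$ output rows then have flow at least $M$. (For $j=2$, insert the larger of the two last prices at the bottom of the other table.) Hence the breakpoints and jumps of $g$ in $[0,M)$ obey the stated bound, and $M$ can be arbitrarily large. □

**Example 3.5.** The network of [13, Example 3.5] consists of $m$ parallel arcs, with tables $(0,i),(1,i)$ for $1\le i<m$, and $(0,0),(m,m)$ for the last arc. Algorithm 1 produces

$$
(0,0),\ (1,1),\ (2,1),\ (3,2),\ (4,2),\ \dots,\ (2m-2,\,m-1),\ (2m-1,\,m).
$$

The slopes alternate between $1$ and $0$. Every row therefore gives a breakpoint, and the bound $2m$ is attained.

## 4. Summary and further remarks

The bound $2m$ holds because each arc contributes two rows and no composition increases the total number of rows.

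The same description leads to a faster implementation, which is not needed for Section 3. Balanced search trees were used for linear costs by Booth and Tarjan [2], and for piecewise linear functions by Tseng and Luo [14]. The standard devices of deferring updates and merging the smaller list into the larger also apply to quadratic costs, because Algorithm 1 moves whole blocks of rows by affine maps.

**Proposition 4.1.** *Under the assumptions of Corollary 3.3, the breakpoints and pieces of $f$ can be computed in $O(m\log m)$ time.*

**Proof.** Lists stored in balanced binary trees support search, insertion, splitting and concatenation in $O(\log(N+2))$ time, where $N$ is the number of items involved [10, Section 6.2.3]. Store each table in this way. Both columns are sorted, so we can search by either. At every tree node keep a pending affine map of the plane for the rows of its subtree. Whenever the node is visited, apply the map to its row and pass it on to its children. An affine map can then be applied to a whole list in constant time.

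Consider a composition of graphs with $m_1\le m_2$ arcs and tables $A$ and $B$. In the series case, if one table extends beyond $U$, first add to it a row with flow $U$ and delete the rows with larger flow. This takes $O(\log m)$ time and does not lengthen the table.

Call the coordinate to be aligned the *key*. Write out $A$, and let $s_1\le\dots\le s_k$ be its keys, so that $k\le2m_1$. Split $B$ into blocks $B_0,\dots,B_k$, where $B_i$ holds the rows with key in $(s_i,s_{i+1}]$, with $s_0=-\infty$ and $s_{k+1}=\infty$. Algorithm 1 may place its new rows as follows.

- The rows that $B_i$ contributes to $A$ go on the $i$th segment of $A$. For $i=0$ or $i=k$ they go at the top or bottom, and copy the other coordinate of the end row.
- The row that the $i$th row of $A$ contributes to $B$ goes between $B_{i-1}$ and $B_i$. It is interpolated from the nearest original rows of $B$ on the two sides. If one side has none, it copies the other coordinate of the end row.

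For the rows contributed by a single block, the other coordinate is an affine function of the key. Hence the output consists of the blocks $B_i$, each moved by one affine map, with $k$ new rows between them.

Form the blocks by splitting at the median key of $A$ and recursing on both sides, and reassemble them in the reverse order. At depth $j$, where $2^j\le k$, there are $O(2^j)$ operations on lists of total length $O(m_2)$. By concavity of the logarithm they take $O(2^j\log(2+m_2/2^j))$ time. Summing over $j$, and using $m_1\le m_2$, gives

$$
O\!\left(m_1\log\frac{m_1+m_2}{m_1}\right).
$$

Reading the end rows of the blocks and computing the new rows fit within the same bound.

Charge $O(\log((m_1+m_2)/m_1))$ to each arc of the smaller graph. For a fixed arc, the ratios $(m_1+m_2)/m_1$ at which it is charged have product at most $m$. Each arc is therefore charged $O(\log m)$ in total. Finally, write out the table at the root and apply Proposition 3.1. □
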